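\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Bayesian reduced rank regression: NP-hardness and a sharp computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A computational threshold for Bayesian reduced rank regression}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Conditionally Gaussian priors on low-rank matrices give nearly optimal rates, and they are usually regarded as the computationally convenient choice. We show that in reduced rank regression with many more covariates than responses, the cost of computing the Bayesian estimator has a sharp transition in the condition number of $X^TX$. The threshold is $9$ for the posterior mean, and $5$ for the tempered mean used in PAC-Bayesian theory. Below it, a convex program computes the estimator up to a statistically negligible error. Above it, computing the estimator even to within a small multiple of the minimax risk is NP-hard, although the data follow the model and the true matrix has low rank. The threshold is the same for Gaussian, hierarchical and heavy-tailed priors. If the prior caps the rank below the true one, hardness holds for designs arbitrarily close to orthogonal. The same argument shows that training a two-layer linear network with weight decay is NP-hard.
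\\
\\
{\bf Keywords:} Bayesian inference, reduced-rank regression, hierarchical priors, computational complexity, Gibbs sampler, weight decay.
\end{abstract}

\section{Introduction}

Reduced rank regression is a rare example of a non-convex statistical problem with an exact and fast solution. One singular value decomposition gives the least squares estimator of every rank~\cite{Anderson}, and a rank penalty then selects an estimator with the optimal rate, for any design matrix~\cite{Bunea}.

The Bayesian treatment relies on Gaussian priors for the factors of the matrix, often with random variances~\cite{Geweke,Lim,Salakhutdinov,Babacan}. Alquier~\cite{Alquier} proved that the resulting estimator has the optimal rate up to a logarithm. He closed by asking how statistical accuracy trades against computing time in the choice of the prior. Sharper risk bounds have since been obtained with heavy-tailed priors~\cite{Dalalyan,MaiAlquier}. In all these works the estimator is an integral, and the evidence that it can be computed is that each step of a Markov chain is cheap. We know of no result on the complexity of this integral for a general design.

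This paper settles the question when covariates far outnumber responses. Section~\ref{section_model} describes the model, a condition that covers the usual priors, and what is known about their computation. Section~\ref{section_theory} shows that all these priors are tractable below an explicit condition number of the design, and NP-hard above it. In this regime the Gaussian priors have no advantage in complexity over the heavy-tailed ones.

\section{Model and priors}
\label{section_model}

We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $\preceq$ for the order on symmetric matrices.

\subsection{Reduced rank regression}

The data are an $\ell\times p$ design $X$ and
$$ Y=XB+\mathcal{E}, $$
where $B$ is a fixed $p\times m$ matrix and $\mathcal{E}$ has i.i.d. $\mathcal{N}(0,\sigma^2)$ entries. A prior $\pi$ and a parameter $\lambda>0$ define
$$ \hat\rho_\lambda({\rm d}\beta)\propto \exp\left(-\lambda\|Y-X\beta\|_F^2\right)\pi({\rm d}\beta),
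\qquad \hat B_\lambda=\int\beta\,\hat\rho_\lambda({\rm d}\beta). $$
The value $\lambda=1/(2\sigma^2)$ gives the posterior mean, and $\lambda=1/(4\sigma^2)$ gives the estimator of~\cite{Alquier}. When $X$ has rank $p$, the minimax value of $\mathbb{E}\|X\hat B-XB\|_F^2$ over matrices of rank $r$ is of order $\sigma^2r(m+p)$, see~\cite{Bunea,Giraud}.

For $\kappa\geq1$, let $\mathcal{C}(\kappa)$ be the class of pairs $(X,B)$ with $m\leq p\leq\ell$, $\ell\geq2$, and
$$ \ell I\preceq X^TX\preceq\kappa\ell I,\qquad \|B\|_F^2\leq pm. $$
We say that $\hat B_\lambda$ is {\it computable with accuracy} $\varepsilon$ on a class if a randomized polynomial-time algorithm, given $(X,Y)$, returns $\tilde B$ such that
$$ \mathbb{P}\left(\|X\tilde B-X\hat B_\lambda\|_F^2\leq\varepsilon\right)\geq 2/3 $$
for every $(X,B)$ in the class. The probability includes the noise, so the algorithm only has to work on typical data from the model. Real inputs are supplied to polynomially many bits.

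\subsection{Priors on low-rank matrices}
\label{subsection_priors}

The usual priors share one feature: given a random $m\times m$ matrix $\Psi\succeq0$, the rows of $\beta$ are i.i.d. $\mathcal{N}_m(0,\Psi)$. By a theorem of Dawid~\cite{Dawid}, this is true of every prior that is invariant under rotations of the covariates and remains so when extended to any number of them. Let $k\leq m$ be the largest rank allowed by the prior. We only need $\Psi$ to be spread over the matrices of rank at most $k$.

\begin{itemize}
\item {\bf Assumption (P):} the prior has the above form with $\rank(\Psi)\leq k$. For every $K$ there is a $C$, independent of the dimensions, such that
$$ \pi\left(\|\Psi-\Psi_0\|\leq\frac{1}{\ell p}\right)\geq\ell^{-Cm^2} $$
for all $\Psi_0\succeq0$ with $\rank(\Psi_0)\leq k$ and $\Tr\Psi_0\leq Km$.
\end{itemize}

In the hierarchical prior of~\cite{Babacan,Alquier}, $\beta=MN^T$, where $M$ is $p\times k$ and $N$ is $m\times k$. Given $\Gamma=\diag(\gamma_1,\dots,\gamma_k)$, the rows of $M$ and $N$ are i.i.d. $\mathcal{N}_k(0,\Gamma)$, and the $1/\gamma_j$ are i.i.d. ${\rm Gamma}(a_0,b_0)$. The choice in~\cite{Alquier} is $a_0=1$ and $b_0=\sigma^2/(2\ell pk^2(m^2+p^2))$. Here $\Psi=N\Gamma N^T$. To check (P), write $\Psi_0=N_0N_0^T$ and let $\delta=c\ell^{-4}$ with $c$ small. It suffices that every $\gamma_j$ be within $\delta$ of $1$ and every entry of $N$ within $\delta$ of that of $N_0$. This has probability at least $(cb_0\delta)^k(c\delta)^{mk}e^{-CKm}\geq\ell^{-C'm^2}$.

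The same argument with $\Gamma$ a fixed multiple of the identity covers the Gaussian prior of Geweke~\cite{Geweke}.

The heavy-tailed prior of~\cite{Dalalyan,MaiAlquier} has density proportional to $\det(\tau^2I+\beta^T\beta)^{-(p+m+2)/2}$. Here $k=m$, and $\Psi$ is inverse Wishart with $m+2$ degrees of freedom and scale $\tau^2I$. Suppose that $\ell^{-C}\leq\tau^2\leq m/(\ell p)$. On the ball of radius $1/(4\ell p)$ around $\Psi_0+I/(2\ell p)$, the density of $\Psi$ is at least $\ell^{-C'm^2}$. The volume of this ball obeys the same bound, so (P) holds.

\subsection{Earlier work on computation}

Polynomial-time samplers are known in some special cases: rank-one denoising~\cite{Ge}, symmetric factorization at low noise near a minimizer~\cite{Moitra}, and matrix completion with a nuclear norm prior~\cite{Tolbert}. Dalalyan~\cite{Dalalyan} points out the lack of such guarantees for his prior.

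The mode of Geweke's posterior minimizes
\begin{equation}
\label{eq_wd}
\|Y-XMN^T\|_F^2+\tau\left(\|M\|_F^2+\|N\|_F^2\right).
\end{equation}
This is also the training loss of a two-layer linear network with weight decay. For $\tau=0$ it has no spurious local minimum~\cite{Baldi}, and with the penalty $\|MN^T\|_F^2$ it is solved by a singular value decomposition~\cite{Mukherjee}. NP-hardness is known for less structured problems, such as low-rank approximation with entrywise weights~\cite{Gillis} and general quadratic optimization over subspaces~\cite{Lai}.

Once $\beta$ is integrated out, $\Psi$ is the covariance of a random effect. Likelihoods of variance components are known to be multimodal at times~\cite{Henn}. Parametrizing such a covariance by a shrinkage matrix, as we do below, is an idea of Everson and Morris~\cite{Everson}. Stephenson et al.~\cite{Stephenson} showed that a nearly flat spectrum of $X$ makes the cross-validation of a scalar ridge parameter unimodal. Spectral thresholds for sampling are known for Ising models~\cite{Galanis}.

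\section{Theoretical analysis}
\label{section_theory}

We fix rational $\sigma^2$ and $\lambda$, and put
$$ \alpha=2\lambda\sigma^2,\qquad \kappa^*=1+8\alpha=1+16\lambda\sigma^2. $$
We assume throughout that $1/4<\alpha\leq1$. The positive constants $c,C$ may change from line to line. They depend on $\sigma,\lambda,\kappa,\tau$ and on the constants in (P), but not on the dimensions.

\subsection{Theorems}

The main result concerns $k=m=\min(p,m)$, the choice that leaves the rank to be learnt from the data.

\begin{thm}
\label{thm_main}
Assume (P) with $k=m$.
\begin{enumerate}
\item[(i)] Let $\kappa<\kappa^*$. There is a polynomial-time algorithm such that, for all $(X,B)\in\mathcal{C}(\kappa)$ with $p\geq Cm\log\ell$, with probability at least $1-e^{-cp}$,
$$ \|X\tilde B-X\hat B_\lambda\|_F^2\leq Cm^2\log\ell. $$
\item[(ii)] Let $\kappa>\kappa^*$. There is a $c>0$ such that, unless ${\rm NP}\subseteq{\rm BPP}$, the estimator $\hat B_\lambda$ is not computable on $\mathcal{C}(\kappa)$ with accuracy
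$$ c\,\rank(B)(m+p). $$
For every fixed $j\geq1$, this remains true on the subclass where $\ell=p\geq m^j$, $\rank(B)\leq m^{1/j}$ and $X$ has two distinct singular values.
\end{enumerate}
\end{thm}

When $k$ may be smaller than $\rank(B)$, the threshold drops to $1$.

\begin{thm}
\label{thm_narrow}
Let $\kappa>1$ and $k=m/3$.
\begin{enumerate}
\item[(i)] Assume (P). There is a $c>0$ such that, unless ${\rm NP}\subseteq{\rm BPP}$, the estimator $\hat B_\lambda$ is not computable on $\mathcal{C}(\kappa)$ with accuracy $ck(m+p)$.
\item[(ii)] For every fixed rational $\tau>0$, it is NP-hard to find $(M,N)$ minimizing~\eqref{eq_wd} up to an additive error $m^{-C}$. This holds even if $\ell=p=2m$, $I\preceq X^TX\preceq\kappa I$ and $\|Y\|\leq C$.
\end{enumerate}
\end{thm}

For the standard Gibbs sampler, failure above $\kappa^*$ needs no complexity assumption and occurs already in rank one.

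\begin{thm}
\label{thm_gibbs}
Let $\kappa>\kappa^*$, and take the prior of~\cite{Alquier} with $k=m$. For $\ell=p\geq m^4$ large, there is a pair $(X,B)\in\mathcal{C}(\kappa)$ with $\rank(B)=1$ for which the following holds with probability tending to $1$ as $p\to\infty$. The Gibbs sampler that updates $M$, $N$ and $\Gamma$ in turn has an initial distribution from which the law of $MN^T$ stays at total variation distance at least $1/3$ from $\hat\rho_\lambda$ for $e^{cp}$ sweeps.
\end{thm}

\begin{rmk}
Consider the pairs with $\ell=p\geq m^3$ and $B\neq0$. Below $\kappa^*$, the numerical error is a vanishing fraction of the minimax risk. Above $\kappa^*$, a small constant fraction is out of reach. The accuracy in Theorem~\ref{thm_main}(ii) cannot be made much coarser. Indeed, on $\mathcal{C}(\kappa)$ the estimators of~\cite{Alquier} and~\cite{Bunea} both have risk at most $C\rank(B)(m+p)\log\ell$, so the second approximates the first with that accuracy.
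\end{rmk}

\begin{rmk}
Standardizing the covariates does not help. The problem is unchanged when $(X,B)$ is replaced by $(XO,O^TB)$ with $O$ orthogonal. If $O$ is a normalized Hadamard matrix, our hard designs have columns of equal norm and pairwise correlations $O(m/p)$. Whitening does help: placing the prior on $(X^TX/\ell)^{1/2}\beta$ reduces any design of rank $p$ to the case $\kappa=1$. This changes the estimator.
\end{rmk}

\subsection{Proofs}

Write $X=U\diag(\sqrt{\ell d_i})\,O^T$, with $U^TU=O^TO=I_p$ and $1\leq d_i\leq\kappa$. Let $y_i^T$ and $\theta_i^T$ be the rows of $\sqrt{2\lambda}\,U^TY$ and $\sqrt{2\lambda}\,U^TXB$. Then
$$ y_i=\theta_i+\sqrt\alpha\,z_i,\qquad i=1,\dots,p, $$
with i.i.d. $z_i\sim\mathcal{N}_m(0,I)$. We represent any matrix $\beta$ by $\Theta=\sqrt{2\lambda}\,U^TX\beta$, so that $\|\Theta-\Theta'\|_F^2=2\lambda\|X\beta-X\beta'\|_F^2$.

Put $\Omega=2\lambda\ell\Psi$ and $R_i=(I+d_i\Omega)^{-1}$. Under the prior, given $\Omega$, the rows of $\Theta$ are independent $\mathcal{N}(0,d_i\Omega)$. By Gaussian conjugacy, the law of $\Omega$ under $\hat\rho_\lambda$ is proportional to $e^{-L/2}\pi({\rm d}\Omega)$, where
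\begin{equation}
\label{eq_L}
L=\sum_{i=1}^p\left\{\log\det(I+d_i\Omega)+y_i^TR_iy_i\right\}.
\end{equation}
Under $\hat\rho_\lambda$ and given $\Omega$, the rows of $\Theta$ are independent with laws
\begin{equation}
\label{eq_cond}
\mathcal{N}\left((I-R_i)y_i,\ I-R_i\right).
\end{equation}

\subsubsection{Convexity below the threshold.}

We regard $L$ as a function of $W=(I+\Omega)^{-1}$, which ranges over $0\prec W\preceq I$. Put $\rho_i=1-1/d_i$, $G_\rho=(I-\rho W)^{-1}$ and $G_i=G_{\rho_i}$. Then
\begin{equation}
\label{eq_R}
R_i=(1-\rho_i)WG_i,\qquad I\preceq G_i\preceq d_iI.
\end{equation}

\begin{lem}
\label{lem_convex}
Let $\kappa<\kappa^*$ and $2\eta=1-(\kappa-1)/(8\alpha)$. If $(X,B)\in\mathcal{C}(\kappa)$ and $p\geq Cm\log\ell$, then with probability at least $1-e^{-cp}$ the function $L(W)+\eta p\log\det W$ is convex.
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_convex}.}
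Let $\Delta$ be symmetric with $\|\Delta\|_F=1$. The second derivative of the $i$-th term of $L$ in the direction $\Delta$ is
\begin{equation}
\label{eq_hess}
\Tr[(W^{-1}\Delta)^2]-\rho_i^2\Tr[(G_i\Delta)^2]+2\rho_i(1-\rho_i)\|G_i^{1/2}\Delta G_iy_i\|^2.
\end{equation}

First replace $y_iy_i^T$ by $\alpha I$. Up to a constant, the $i$-th term becomes $\Tr\psi_i(W)$, where
$$ \psi_i(w)=-\log w+\log(1-\rho_iw)+\frac{\alpha(1-\rho_i)w}{1-\rho_iw}. $$
If $d_i>1$, put $v=\rho_iw/(1-\rho_iw)$. Differentiation gives
$$ w^2\psi_i''(w)=(1+v)\left(1-v+\frac{2\alpha v^2}{d_i-1}\right)\geq1-\frac{d_i-1}{8\alpha}\geq2\eta. $$
If $d_i=1$, the left side equals $1$. So $\psi_i+2\eta\log$ is convex, and therefore so is its trace function. After the replacement, \eqref{eq_hess} is thus at least $2\eta\Tr[(W^{-1}\Delta)^2]$. As $\Tr[(W^{-1}\Delta)^2]\geq1$, it remains to show that, for all $W$ and $\Delta$,
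\begin{equation}
\label{eq_replace}
\sum_i\rho_i(1-\rho_i)\left\{\|G_i^{1/2}\Delta G_iy_i\|^2-\alpha\|G_i^{1/2}\Delta G_i\|_F^2\right\}\geq-\frac{\eta p}{2}.
\end{equation}

Cut $[0,1-1/\kappa]$ into at most $2/\delta$ intervals of length at most $\delta$. Fix one of them. Let $\rho$ be its left end, and suppose it contains $n$ of the $\rho_i$. Let $P$ be the diagonal matrix of these $\rho_i$. Let $Y_0,\Theta_0,Z_0$ be the $n\times m$ matrices with the corresponding rows $y_i^T,\theta_i^T,z_i^T$. For a matrix $A$ with rows $A_i$, the matrix with rows $A_iG_i$ is
$$ \widetilde A=\sum_{j\geq0}P^jAW^j. $$
Let $\Pi$ be the projector on the orthogonal complement of the columns of $P^j\Theta_0$, $0\leq j<j_0$, where $j_0=\lceil C\log\ell\rceil$. It depends neither on $W$ nor on the noise, and its rank is at least $n-j_0m$. Since $\|P\|\leq1-1/\kappa$ and $\|\Theta_0\|\leq C\ell^{3/2}$, we have for all $W$
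$$ \|\Pi\widetilde\Theta_0\|\leq1,\qquad\|\widetilde Z_0-Z_0G_\rho\|\leq\kappa^2\delta\|Z_0\|. $$

For a standard Gaussian $n'\times m$ matrix $Z$, with probability at least $1-2e^{-t^2/2}$, all unit vectors $u$ satisfy $|\,\|Zu\|-\sqrt{n'}\,|\leq\sqrt m+t$, see~\cite{Davidson}. Suppose that $p\geq C\delta^{-2}j_0m$. Then, with probability at least $1-4e^{-\delta^2p/8}$, we have $\|Z_0\|\leq3\sqrt p$ and $\|\Pi Z_0u\|\geq\sqrt n-\delta\sqrt p$ for all unit $u$. With $Q=G_\rho^{1/2}\Delta$, it follows that
$$ \Big(\sum_i\|QG_iy_i\|^2\Big)^{1/2}\geq\|\Pi\widetilde Y_0Q^T\|_F\geq\sqrt{\alpha n}\,\|QG_\rho\|_F-C\delta\sqrt p, $$
where the sum runs over the chosen interval.

In the positive terms of~\eqref{eq_replace}, use $G_i\succeq G_\rho$ for the left factor, and replace $\rho_i(1-\rho_i)$ by its minimum on the interval. The negative terms are bounded Lipschitz functions of $\rho_i$. So this interval contributes at least $-C\delta\sqrt{np}$. By the Cauchy--Schwarz inequality, the sum over all intervals is at least $-C\sqrt\delta\,p$. A small constant $\delta$ gives~\eqref{eq_replace}. $\square$

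\medskip
\noindent\textit{Proof of Theorem~\ref{thm_main}(i).}
We work on the event of Lemma~\ref{lem_convex}, intersected with the event $\sum_i\|y_i\|^2\leq C\ell pm$, which also fails with probability at most $e^{-cp}$. Since $L\to\infty$ as $\det W\to0$, there is a minimizer $\hat W$. Hats denote values at $\hat W$. Let $\Theta_W$ be the matrix of the means in~\eqref{eq_cond}. We claim that
\begin{equation}
\label{eq_growth}
\|\Theta_W-\Theta_{\hat W}\|_F^2\leq\frac{4\kappa^2}{\eta}\left(L(W)-\hat L\right)\qquad\text{for all }W.
\end{equation}

Let $\Delta=W-\hat W$, and let $\xi_1,\dots,\xi_m$ be the eigenvalues of $\hat W^{-1}W$. Lemma~\ref{lem_convex} and the optimality of $\hat W$ give
$$ L(W)-\hat L\geq\eta p\sum_j(\xi_j-1-\log\xi_j)\geq\frac{\eta p}{2}\sum_j\frac{(\xi_j-1)^2}{\xi_j+1}. $$
Every negative semidefinite direction is feasible at $\hat W$, so $\nabla L(\hat W)\preceq0$. This reads
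$$ \sum_i(1-\rho_i)\hat G_iy_iy_i^T\hat G_i\preceq\sum_i(\hat W^{-1}+\rho_i\hat G_i)\preceq\kappa p\hat W^{-1}. $$
By~\eqref{eq_R}, $R_i-\hat R_i=(1-\rho_i)G_i\Delta\hat G_i$ and $\|(1-\rho_i)G_i\|\leq1$. Using also $W+\hat W\preceq2I$, we get
\begin{align*}
\|\Theta_W-\Theta_{\hat W}\|_F^2&\leq\sum_i\|\Delta\hat G_iy_i\|^2\leq\kappa^2p\Tr(\Delta\hat W^{-1}\Delta)\\
&\leq2\kappa^2p\Tr\left(\Delta\hat W^{-1}\Delta(W+\hat W)^{-1}\right)=2\kappa^2p\sum_j\frac{(\xi_j-1)^2}{\xi_j+1}.
\end{align*}
This proves~\eqref{eq_growth}.

Next we bound $\hat\Omega$. Let $u$ be a unit eigenvector of $\hat\Omega$ with eigenvalue $\omega>0$. The derivative of~\eqref{eq_L} along $uu^T$ vanishes, so
$$ \frac{p}{1+\omega}\leq\sum_i\frac{d_i}{1+d_i\omega}=\sum_i\frac{d_i(u^Ty_i)^2}{(1+d_i\omega)^2}\leq\frac{\kappa\sum_i(u^Ty_i)^2}{(1+\omega)^2}. $$
Summing over the eigenvectors gives $\Tr\hat\Omega\leq C\ell m$.

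Apply (P) with $\Psi_0=\hat\Psi+I/(\ell p)$. The set $\hat\Omega\preceq\Omega\preceq\hat\Omega+4\lambda I/p$ has prior mass at least $\ell^{-Cm^2}$. On this set $L\leq\hat L+4\lambda\kappa m$, because the quadratic terms of~\eqref{eq_L} decrease with $\Omega$. As the Kullback divergence from the posterior to the prior is nonnegative,
$$ \int(L-\hat L)\,{\rm d}\hat\rho_\lambda\leq-2\log\int e^{-(L-\hat L)/2}\,{\rm d}\pi\leq Cm^2\log\ell. $$
By~\eqref{eq_growth} and Jensen's inequality, the mean of $\Theta$ under $\hat\rho_\lambda$ is within squared distance $Cm^2\log\ell$ of $\Theta_{\hat W}$.

Finally, $\hat W$ lies in the convex body $(1+C\ell m)^{-1}I\preceq W\preceq I$, on which $L$ is convex with a polynomially bounded gradient. The ellipsoid method~\cite{GLS} finds in polynomial time a point $W$ with $L(W)\leq\hat L+1$. We return the matrix $\tilde B$ represented by $\Theta_W$, and apply~\eqref{eq_growth} once more. $\square$

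\subsubsection{Double wells.}

From now on the design is diagonal, with $d_i=1$ for $i\leq m$ and $d_i=\kappa$ for $i>m$. We put
$$ \nu=\kappa-1,\qquad V=\nu(I+\kappa\Omega)^{-1}. $$
Then $0\prec V\preceq\nu I$, $\rank(\nu I-V)=\rank(\Omega)$, and
\begin{equation}
\label{eq_WV}
W=(I+\Omega)^{-1}=\frac{\kappa}{\nu}\left(I-(I+V)^{-1}\right).
\end{equation}
All our criteria will reduce to
\begin{equation}
\label{eq_F}
F(V)=\Tr h(V)+\Tr(SV)-\Tr\left(T(I+V)^{-1}\right),
\end{equation}
where we are free to choose $S\succeq(\alpha/\nu)I$ and $T\succeq0$. We treat two cases together.
\begin{itemize}
\item {\bf Case I:} $\kappa>\kappa^*$ and $h(v)=-\log v$.
\item {\bf Case II:} $\kappa>1$, and $h(v)=-\log v$ or $h(v)=h_0/v$ with a constant $h_0>0$.
\end{itemize}
We first build a family of scalar criteria with two global minima each.

\begin{lem}
\label{lem_wells}
In both cases there are a compact interval $\mathcal{J}\subset(\alpha/\nu,\infty)$ of positive length, a number $\mu\geq0$, and smooth positive functions $t,a,b$ on $\mathcal{J}$ with $a'>0$ and $\max a<\min b$, such that the following holds. For $s\in\mathcal{J}$, let $f_s$ be the function
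$$ h(v)+sv-\frac{t(s)}{1+v}+\mu\mathbf{1}(v<\nu),\qquad0<v\leq\nu, $$
minus its minimum. Then $f_s$ vanishes at $a(s)$ and $b(s)$, and
$$ f_s(v)\geq c\,\dist(v,\{a(s),b(s)\})^2. $$
In Case I, $\mu=0$, $1<a<b<\nu$ and $b'<0$. In Case II, $b=\nu$ and $f_s(v)\geq c(v-a(s))^2$ for all $v<\nu$.
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_wells}.}
Put $f(v)=h(v)+sv-t/(1+v)$. In Case I, $f'(v)=(t-g_s(v))/(1+v)^2$, where
$$ g_s(v)=(1+v)^2\left(\frac1v-s\right),\qquad g_s'(v)=\frac{1+v}{v^2}\,(v-1-2sv^2). $$
For $0<s<1/8$, the function $g_s$ goes from $+\infty$ to $-\infty$ on $(0,\infty)$, and it increases exactly on an interval $(v_-,v_+)$ containing $2$. For $g_s(v_-)<t<g_s(v_+)$, the function $f$ therefore has exactly two local minima $a<v_-$ and $b>v_+$, both nondegenerate.

The difference $f(b)-f(a)$ is negative at the left end of this range of $t$ and positive at the right end. Its derivative in $t$ is $(1+a)^{-1}-(1+b)^{-1}>0$. So it vanishes at a unique $t(s)$, which is smooth in $s$. As $s\uparrow1/8$ we have $v_\pm\to2$, hence $t(s)\to g_{1/8}(2)=27/8$. Since $g_{1/8}$ is strictly decreasing, $a,b\to2$. Now $\kappa>\kappa^*$ means $\alpha/\nu<1/8$, and it implies $\nu>8\alpha>2$. Any interval $\mathcal{J}$ just below $1/8$ thus has $\min\mathcal{J}>\alpha/\nu$ and $1<a<2<b<\nu$.

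In Case II, fix $s_0>\max(\alpha/\nu,-h'(\nu))$, and $t_0>0$ such that $h''>4t_0$ on $(0,\nu]$. For $(s,t)$ near $(s_0,t_0)$, the function $f$ is uniformly strongly convex, with minimizer $a<\nu$. Let $\mu=f(\nu)-f(a)>0$ at $(s_0,t_0)$, and put $b=\nu$. By the same formula for the derivative in $t$, the equation $f(b)-f(a)=\mu$ defines a smooth $t(s)$ near $s_0$.

In both cases, differentiating $f(b)-f(a)=\mu$ in $s$ gives $t'=-(1+a)(1+b)$. Differentiating $f'(a)=0$ then gives
$$ f''(a)\,a'=\frac{b-a}{1+a}>0. $$
In Case I, likewise, $f''(b)\,b'=(a-b)/(1+b)<0$. The quadratic lower bounds follow from nondegeneracy and compactness in Case I, and from strong convexity in Case II. $\square$

\subsubsection{Encoding a graph.}

It is NP-complete to decide whether a graph $\mathcal{G}$ on $2q$ vertices has an independent set of size $q$. This follows from the general problem~\cite{Garey} by adding isolated or universal vertices. We call $\mathcal{G}$ {\it positive} if it has such a set. Put
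$$ r=3q,\qquad F_\mu(V)=F(V)+\mu\rank(\nu I-V),\qquad\chi(V)=\frac1q\sum_{i\leq q}V_{ii}. $$

\begin{lem}
\label{lem_code}
There are constants $v_*$ and $c_*>0$ with the following property. Let $m\geq r$ in Case I and $m=r$ in Case II. From $\mathcal{G}$ one can compute in polynomial time a number $\delta\geq r^{-C}$ and matrices $S,T$ of norm at most $C$, such that $S-(\alpha/\nu)I$ and $T$ are positive semidefinite and vanish outside the top left $r\times r$ block. Moreover there is a $V^\circ$ with $cI\preceq V^\circ\preceq\nu I$ such that $F_\mu(V)\leq F_\mu(V^\circ)+\delta$ implies
$$ \chi(V)\geq v_*+c_*\ \text{ if $\mathcal{G}$ is positive},\qquad\chi(V)\leq v_*-c_*\ \text{ otherwise}. $$
In Case II, $\rank(\nu I-V^\circ)=q$.
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_code}.}
We first choose diagonal $S,T$ for which $F_\mu$ has $2^r$ minimizers, and then couple the coordinates by a small perturbation.

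Take equally spaced points $s_1,\dots,s_r$ spanning $\mathcal{J}$, and write $f_i,t_i,a_i,b_i$ for the objects of Lemma~\ref{lem_wells} at $s_i$. For $i>r$, put $s_i=\alpha/\nu$, $t_i=0$ and
$$ f_i(v)=-\log(v/\nu)+\alpha(v/\nu-1). $$
As $\alpha\leq1$, this is at least $c(v-\nu)^2$. Let $T=\diag(t_i)$. For $S=\diag(s_i)$, the function $F_\mu$ equals, up to a constant,
\begin{equation}
\label{eq_F0}
F_0(V)=\sum_{i=1}^mf_i(V)_{ii}=\sum_{i,l}u_{l,i}^2\,f_i(v_l)\geq0,
\end{equation}
where $V=\sum_lv_lu_lu_l^T$ is the spectral decomposition. For $x\in\{0,1\}^r$, let $V_x=\diag(v_i^x)$, where $v_i^x=a_i$ if $x_i=1$, $v_i^x=b_i$ if $x_i=0$, and $v_i^x=\nu$ if $i>r$. Clearly $F_0(V_x)=0$.

\medskip
\noindent{\it Step 1: localization.} We show that if $F_0(V)\leq cr^{-2}$, then for some $x$,
\begin{equation}
\label{eq_local}
\|V-V_x\|_F^2\leq Cr^2F_0(V).
\end{equation}
Let $\mathcal{Z}_i$ be the zero set of $f_i$, and $\mathcal{Z}=\bigcup_i\mathcal{Z}_i$. By Lemma~\ref{lem_wells}, distinct points of $\mathcal{Z}$ are at distance at least $c/r$. Round each eigenvalue of $V$ to a nearest point of $\mathcal{Z}$. This gives a matrix $V'=\sum_{z\in\mathcal{Z}}z\Pi_z$, with spectral projectors $\Pi_z$. By~\eqref{eq_F0} and the quadratic lower bounds,
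$$ \|V-V'\|_F^2\leq CF_0(V),\qquad\zeta:=\sum_i\sum_{z\notin\mathcal{Z}_i}(\Pi_z)_{ii}\leq Cr^2F_0(V)<1. $$
The point $a_i$ belongs to $\mathcal{Z}_i$ only. So the nonnegative numbers $\zeta_i=\Tr\Pi_{a_i}-(\Pi_{a_i})_{ii}$ sum to at most $\zeta$, and $x_i:=\rank(\Pi_{a_i})$ is $0$ or $1$. If $x_i=1$, then $1-(\Pi_{v_i^x})_{ii}=\zeta_i$. If $x_i=0$ or $i>r$, then $1-(\Pi_{v_i^x})_{ii}=\sum_{z\notin\mathcal{Z}_i}(\Pi_z)_{ii}$. Therefore
$$ \|V'-V_x\|_F^2=\sum_{i,z}(z-v_i^x)^2(\Pi_z)_{ii}\leq2\nu^2\zeta, $$
which proves~\eqref{eq_local}.

In Case II we get more. By~\eqref{eq_F0}, every eigenvalue of $V$ other than $\nu$ is within $C\sqrt{F_0(V)}$ of some $a_i$. Hence $\rank(\nu I-V)=\sum_ix_i$. The block of $\nu I-V$ on $\{i:x_i=1\}$ is uniformly positive definite, so its Schur complement vanishes. With $\Delta=V-V_x$, this gives
\begin{equation}
\label{eq_schur}
|\Delta_{ij}|\leq C\|\Delta\|_F^2\qquad\text{when }x_i=x_j=0\quad\text{(Case II)}.
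\end{equation}

\medskip
\noindent{\it Step 2: expansion near $V_x$.} The spectra of $V$ and $V_x$ now lie in a fixed set $\mathcal{D}$. It has the form $[c,\nu]$ in Case I, and $[c,\nu-c]\cup\{\nu\}$ in Case II. For $i\leq r$, put $g_i(v)=f_i(v)/(v-v_i^x)^2$. At $v=v_i^x$ we define $g_i$ by continuity, or by $0$ if $v_i^x=\nu$. These functions are nonnegative and uniformly Lipschitz on $\mathcal{D}$, so $\|g_i(V)-g_i(V_x)\|_F\leq C\|\Delta\|_F$.

Let $e_i$ be the $i$-th basis vector. Since $(V-v_i^xI)e_i=\Delta e_i$, we have $f_i(V)_{ii}=(\Delta e_i)^Tg_i(V)\Delta e_i$. Thus
\begin{equation}
\label{eq_taylor}
\sum_{i\leq r}f_i(V)_{ii}=\sum_{i\leq r}\sum_{j\leq m}g_i(v_j^x)\Delta_{ij}^2+O(\|\Delta\|_F^3).
\end{equation}
For $i<j\leq r$, the coefficient of $\Delta_{ij}^2$ is $1/\phi_{ij}(x_i,x_j)$, where
$$ \phi_{ij}(x_i,x_j)=\frac{(v_i^x-v_j^x)^2}{f_i(v_j^x)+f_j(v_i^x)}. $$
The pairs in~\eqref{eq_schur} are the only exception, and for them we put $\phi_{ij}(0,0)=0$.

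By Lemma~\ref{lem_wells}, $\phi_{ij}(0,0)$ and $\phi_{ij}(1,1)$ are at most $C$. On the other hand, $\phi_{ij}(0,1)$ and $\phi_{ij}(1,0)$ lie between $c|s_i-s_j|^{-2}$ and $C|s_i-s_j|^{-2}$. These constants remain valid on subintervals of $\mathcal{J}$. So we may shrink $\mathcal{J}$, once and for all, to ensure that
$$ J_{ij}:=\phi_{ij}(0,1)+\phi_{ij}(1,0)-\phi_{ij}(0,0)-\phi_{ij}(1,1)\geq1. $$
Note that $\phi_{ij}\leq Cr^2$, and that $-\phi_{ij}(x_i,x_j)$ is $J_{ij}x_ix_j$ plus an affine function of $x$.

\medskip
\noindent{\it Step 3: the perturbation.} Label the vertices of $\mathcal{G}$ by $q+1,\dots,r$. Form a graph $\mathcal{G}'$ by adding vertices $1,\dots,q$, each joined to every vertex of $\mathcal{G}$. Put
$$ H(x)=\Big(\sum_{i\leq r}x_i-q\Big)^2+\sum_{\{i,j\}\text{ edge of }\mathcal{G}'}x_ix_j+\frac{1}{2q}\sum_{i\leq q}x_i. $$
Then $H=0$ on the independent $q$-sets of $\mathcal{G}$, $H=1/2$ on the set $\{1,\dots,q\}$, and $H\geq1$ elsewhere. The coefficient $H_{ij}$ of $x_ix_j$ is $2$ or $3$.

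Let $A$ be the symmetric $r\times r$ matrix with zero diagonal and $A_{ij}=\sqrt{H_{ij}/J_{ij}}$. As $b_i-a_i\geq c$, there are a diagonal matrix $D$ with entries $O(r^3)$ and a number $H_0$ such that
$$ \Tr(DV_x)-\sum_{i<j\leq r}A_{ij}^2\phi_{ij}(x_i,x_j)=H(x)+H_0\qquad\text{for all }x. $$
Here $A$ and $D$ are padded with zeros to size $m\times m$. Let $\epsilon=r^{-C_1}$ with $C_1$ large, and take
$$ S=\diag(s_i)+\epsilon A+\epsilon^2D,\qquad\delta=\epsilon^2/4. $$
Since $\min\mathcal{J}>\alpha/\nu$, we have $S\succeq(\alpha/\nu)I$. Up to a constant, $F_\mu$ equals
$$ \Phi(V)=F_0(V)+\epsilon\Tr(AV)+\epsilon^2\Tr(DV). $$
In the rest of the proof, the exponents $C$ do not depend on $C_1$.

Let $x^\circ$ minimize $H$. Define $V^\circ=V_{x^\circ}+\Delta$, where $\Delta_{ij}=-\epsilon A_{ij}\phi_{ij}(x_i^\circ,x_j^\circ)$ for distinct $i,j\leq r$ and the other entries vanish. In Case II, correct the block on $\{i:x_i^\circ=0\}$ by $O(\|\Delta\|_F^2)$ so that the Schur complement in $\nu I-V^\circ$ vanishes. Then $\nu I-V^\circ$ is positive semidefinite of rank $q$. In Case I, the terms $i>r$ of $F_0(V^\circ)$ are zero. In both cases~\eqref{eq_taylor} gives
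\begin{equation}
\label{eq_upper}
\Phi(V^\circ)\leq\epsilon^2(\min H+H_0)+r^C\epsilon^3.
\end{equation}

Conversely, suppose that $\Phi(V)\leq\Phi(V^\circ)+\delta$. As $\|V\|\leq\nu$, we have $F_0(V)\leq r^C\epsilon$, so Step 1 provides $x$ and $\Delta=V-V_x$. Since $\Tr(AV)=\Tr(A\Delta)$,
$$ cr^{-2}\|\Delta\|_F^2\leq F_0(V)\leq r^C(\epsilon\|\Delta\|_F+\epsilon^2), $$
whence $\|\Delta\|_F\leq r^C\epsilon$. Now drop the terms $i>r$ of $F_0$, and keep only the pairs $i<j\leq r$ in~\eqref{eq_taylor}. For each pair, use
$$ \Delta_{ij}^2/\phi_{ij}+2\epsilon A_{ij}\Delta_{ij}\geq-\epsilon^2A_{ij}^2\phi_{ij}, $$
or~\eqref{eq_schur} if the pair is exceptional. We obtain
$$ \Phi(V)\geq\epsilon^2(H(x)+H_0)-r^C\epsilon^3. $$
Together with~\eqref{eq_upper}, this gives $H(x)<\min H+1/2$ when $C_1$ is large. So $x_1=\dots=x_q=0$ if $\mathcal{G}$ is positive, and $x_1=\dots=x_q=1$ otherwise. The claim follows with $v_*=(\max a+\min b)/2$ and $c_*=(\min b-\max a)/4$.

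The numbers $t_i,a_i,b_i$ are computed by bisection. Rounding the $r\times r$ blocks of $S$ and $T$ to precision $r^{-C_2}$ changes $F$ uniformly by at most $Cr^{2-C_2}$. For $C_2$ large, this is absorbed by halving $\delta$. $\square$

\subsubsection{From the criterion to the posterior.}

Let $\ell=p\geq m^4$ be large, $n=p-m$ and $X=\diag(\sqrt{\ell d_i})$. Given $S\succeq(\alpha/\nu)I$ and $T\succeq0$ of norm at most $C$, define $B$ by
\begin{equation}
\label{eq_instance}
\sqrt{2\lambda}\,XB=\sqrt n\begin{pmatrix}(\nu T/\kappa)^{1/2}\\ (\nu S-\alpha I)^{1/2}\\ 0\end{pmatrix}.
\end{equation}
Then $\|B\|_F^2\leq Cm$, so $(X,B)\in\mathcal{C}(\kappa)$.

\begin{lem}
\label{lem_post}
Assume (P). Let $h=-\log$ and $\xi=Cm^{3/2}\sqrt p\log p$. With probability tending to $1$ as $p\to\infty$, we have $\sum_{i>m}y_iy_i^T\succeq(\alpha n/2)I$, and there is a number $L_0$ such that
\begin{align}
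\label{eq_post1}
L-L_0&\geq nF(V)-\xi\qquad\text{for all }V,\\
\label{eq_post2}
\int_{\|V-V^\circ\|\leq C/p}e^{-(L-L_0)/2}\,{\rm d}\pi&\geq e^{-(nF(V^\circ)+\xi)/2}
\end{align}
for all $V^\circ$ with $cI\preceq V^\circ\preceq\nu I$ and $\rank(\nu I-V^\circ)\leq k$. In particular, for $\delta>0$,
\begin{equation}
\label{eq_post3}
\hat\rho_\lambda\left(F(V)>F(V^\circ)+\delta\right)\leq e^{\xi-n\delta/2}.
\end{equation}
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_post}.}
By~\eqref{eq_L} and~\eqref{eq_WV}, $L=L_0+n\hat F(V)+m\log\det(I+\Omega)$, where $L_0$ does not depend on $V$, and $\hat F$ is~\eqref{eq_F} with $S,T$ replaced by
$$ \hat S=\frac{1}{n\nu}\sum_{i>m}y_iy_i^T,\qquad\hat T=\frac{\kappa}{n\nu}\sum_{i\leq m}y_iy_i^T. $$
Each entry of $\hat S-S$ and of $\hat T-T$ has second moment at most $C/n$. With probability tending to $1$, both matrices thus have Frobenius norm at most $m\log p/\sqrt n$. This gives the first claim, and $n|\hat F-F|\leq\xi/2$ everywhere. Inequality~\eqref{eq_post1} follows because $\log\det(I+\Omega)\geq0$.

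Let $\Omega^\circ$ correspond to $V^\circ$; it has norm at most $C$. By (P), the set $\|\Omega-\Omega^\circ\|\leq2\lambda/p$ has prior mass at least $p^{-Cm^2}$. On this set $\|V-V^\circ\|\leq C/p$, $nF(V)\leq nF(V^\circ)+Cm$ and $m\log\det(I+\Omega)\leq Cm^2$. This proves~\eqref{eq_post2}. Inequality~\eqref{eq_post3} follows from~\eqref{eq_post1} and~\eqref{eq_post2}. $\square$

\medskip
\noindent\textit{Proof of Theorems~\ref{thm_main}(ii) and~\ref{thm_narrow}(i).}
Lowering $\kappa$ slightly, we may assume that $\sqrt\kappa$ is rational. Given $\mathcal{G}$, apply Lemma~\ref{lem_code} with $h=-\log$. For Theorem~\ref{thm_main}(ii) use Case I with $k=m=\lceil r^j\rceil$. For Theorem~\ref{thm_narrow}(i) use Case II with $m=r$ and $k=q$.

Let $p$ be a power of $4$ of order $m^C$, with $C$ so large that $p\geq m^j$ and $n\delta/2-\xi\geq\sqrt p$. Build $(X,B)$ by~\eqref{eq_instance}, and simulate $Y$. Only the first $r$ columns of $B$ are nonzero, so $\rank(B)\leq r$. This takes polynomial time. Rounding to polynomially many bits is absorbed in the bounds on $\hat S-S$ and $\hat T-T$.

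For $\pi$-almost every $V$ we have
\begin{equation}
\label{eq_rank}
F_\mu(V)-F_\mu(V^\circ)\leq F(V)-F(V^\circ).
\end{equation}
Indeed, $\mu=0$ in Case I, while $\rank(\nu I-V)\leq q=\rank(\nu I-V^\circ)$ in Case II. Let $\bar V$ be the mean of $V$ under $\hat\rho_\lambda$. By~\eqref{eq_post3} and Lemma~\ref{lem_code}, $\chi(\bar V)\geq v_*+c_*/2$ if $\mathcal{G}$ is positive, and $\chi(\bar V)\leq v_*-c_*/2$ otherwise.

Let $Y_2$ be the matrix with rows $y_i^T$, $i>m$. By~\eqref{eq_cond}, the last $n$ rows of $\sqrt{2\lambda}\,X\hat B_\lambda$ form the matrix $Y_2(I-\bar V/\nu)$. Given any $\tilde B$, let $\tilde\Theta_2$ be the last $n$ rows of $\sqrt{2\lambda}\,X\tilde B$, and compute
$$ \tilde V=\nu\left(I-(Y_2^TY_2)^{-1}Y_2^T\tilde\Theta_2\right). $$
Since $Y_2^TY_2\succeq(\alpha n/2)I$,
$$ |\chi(\tilde V)-\chi(\bar V)|^2\leq\frac{\|\tilde V-\bar V\|_F^2}{q}\leq\frac{C\,\|X\tilde B-X\hat B_\lambda\|_F^2}{r(m+p)}. $$
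Suppose that $\tilde B$ has accuracy $cr(m+p)$, with $c$ so small that $Cc<c_*^2/4$. Then the sign of $\chi(\tilde V)-v_*$ tells whether $\mathcal{G}$ is positive. An algorithm with the stated accuracy would thus solve an NP-complete problem with success probability $2/3-o(1)$. $\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm_narrow}(ii).}
Again we may assume that $\sqrt\kappa$ is rational. Apply Lemma~\ref{lem_code} in Case II, with $h(v)=\tau^2\nu/(\kappa v)$, $m=r$, $k=q$ and $\alpha=1$. Take
$$ X=\begin{pmatrix}I_m&0\\0&\sqrt\kappa\,I_m\end{pmatrix},\qquad Y=\begin{pmatrix}(\nu T/\kappa)^{1/2}\\ (\nu S)^{1/2}\end{pmatrix}. $$
Put $\Omega=NN^T/\tau$, which ranges over all positive semidefinite matrices of rank at most $q$. Minimizing~\eqref{eq_wd} in $M$ is a ridge regression for each row $Y_i$ of $Y$. By~\eqref{eq_WV}, the minimum is
$$ \tau^2\Tr\Omega+\sum_{i=1}^{2m}Y_i(I+d_i\Omega)^{-1}Y_i^T=F(V)+\text{constant}. $$
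Round $Y$ so that this function changes uniformly by at most $\delta/4$. If $(M,N)$ is within $\delta/2$ of the minimum of~\eqref{eq_wd}, then $F(V)\leq F(V^\circ)+\delta$. By~\eqref{eq_rank} and Lemma~\ref{lem_code}, the sign of $\chi(V)-v_*$ tells whether $\mathcal{G}$ is positive. $\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm_gibbs}.}
Fix $s\in\mathcal{J}$ in Case I. Use~\eqref{eq_instance} with
$$ S=\diag(s,\alpha/\nu,\dots,\alpha/\nu),\qquad T=\diag(t(s),0,\dots,0). $$
Then $\rank(B)=1$. Up to a constant, $F$ is the function~\eqref{eq_F0} with $r=1$, whose minimizers are $V_0$ and $V_1$. Let the label $x\in\{0,1\}$ indicate which of them is nearer to $V$. It is a function of $(N,\Gamma)$.

Here $\xi=o(p)$. By~\eqref{eq_post1} and~\eqref{eq_post2}, each label has posterior probability at least $e^{-o(p)}$. Fix a small $\epsilon>0$. By~\eqref{eq_local} and~\eqref{eq_post3}, $\|V-V_x\|_F\leq\epsilon$ outside a set of posterior probability $e^{-cp}$.

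We show that $x$ can also be read from $(M,N)$ and from $(M,\Gamma)$. We have $y_1=\sqrt n\,(\vartheta e_1+o(1))$ in norm, with $\vartheta=(\nu t(s)/\kappa)^{1/2}$. Let $g^T$ be the first row of $M\Gamma^{-1/2}$. Given $(N,\Gamma)$, both $\Theta_{11}$ and $g$ are Gaussian under the posterior, with covariance at most the identity. The mean of $\Theta_{11}$ is $e_1^T(I-W)y_1$, and the mean of $g$ has squared norm $y_1^TW(I-W)y_1$. Put $w_x=\kappa v_1^x/(\nu(1+v_1^x))$. By~\eqref{eq_WV}, outside a set of posterior probability $e^{-cp}$,
$$ \frac{\Theta_{11}}{\sqrt n}=\vartheta(1-w_x)+O(\epsilon),\qquad\frac{\|g\|}{\sqrt n}=\vartheta\sqrt{w_x(1-w_x)}+O(\epsilon). $$
Since $1<a<b<\nu$, we have $1/2<w_1<w_0<1$. So for small $\epsilon$, each of these two statistics determines $x$ with error probability at most $e^{-cp}$.

Each update of the sampler leaves one of the pairs $(N,\Gamma)$, $(M,\Gamma)$, $(M,N)$ unchanged. At stationarity, a sweep therefore changes the label with probability at most $6e^{-cp}$. Start the chain from the posterior conditioned on the less likely label. This multiplies the probability of any event by at most $e^{o(p)}$. With probability $1-o(1)$, the label read from $\Theta_{11}$, a function of $MN^T$, then keeps its initial value for $e^{cp/2}$ sweeps. Under $\hat\rho_\lambda$ this value has probability at most $1/2+o(1)$. $\square$

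\section{Conclusion}

In reduced rank regression, the usual Bayesian estimators match rank penalization in rate up to a logarithm, but not in computational cost. With many more covariates than responses, they can be computed to statistical accuracy when the condition number of $X^TX$ is below $1+16\lambda\sigma^2$, and this is NP-hard above it. Changing the law of the prior covariance within (P) does not move the threshold, whereas adapting the prior to the design avoids it.

Three questions remain open: the critical case $\kappa=\kappa^*$, the location of the threshold when $m$ and $p$ are comparable, and whether the Gibbs sampler itself reaches the accuracy of Theorem~\ref{thm_main}(i) in polynomial time below the threshold.

\end{document}
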